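\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Optimization Consistency\\ for Neural Conditional Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem on Neural Conditional Probability (NCP), which identifies the minimizers of the NCP loss with the leading singular triplets of the deflated conditional expectation operator. The original proof truncates the operator, applies the Eckart-Young-Mirsky theorem, passes to a limit, and then invokes two uniqueness theorems. Our proof needs none of these steps. It consists of completing a square and counting dimensions. The same argument describes the minimizers when there is no spectral gap, and it applies to operators that are not compact.
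\end{abstract}

\section{Introduction}

This note concerns the problem of recovering the leading singular functions of a conditional expectation operator by minimizing a loss. These functions summarize the dependence between two random variables, and conditional probabilities, moments and quantiles can be approximated from them. The NCP method of \citet{kostic2024} learns them with a least squares loss and an orthonormality penalty. The main result of that paper, its Theorem~1, gives the optimal value of the penalized loss and shows that only the leading singular triplets attain it.

The usual explanation of such a result is that the loss equals, up to a constant, the squared Hilbert-Schmidt distance between the operator and a low-rank model. This leaves the real work to the Eckart-Young-Mirsky theorem. It also calls for an approximation step, because for a general compact operator the distance and the constant are both infinite.

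\medskip\noindent
{\bf Contributions~~} We prove the theorem at full strength by working with the loss itself. Beyond the singular value decomposition (SVD) that appears in the statement, we use only elementary facts on orthonormal systems. The argument has two parts:
\begin{itemize}
\item[(a)] in a suitable orthonormal basis of the learned features, the loss splits into at most $d$ terms, and the $j$-th term is at least minus the square of the $j$-th singular value;
\item[(b)] at an optimum the learned features are themselves orthonormal, and the same splitting, now in that basis, yields the singular value equations.
\end{itemize}
The devices involved are classical and are credited below. Our contribution is to arrange them into a complete proof that needs no low-rank approximation theorem, no limit, and no uniqueness theorem.

\medskip\noindent
{\bf Paper organization~~} Earlier proofs are surveyed in Section~\ref{sec:related}. Section~\ref{sec:operator} sets up the two tools, states the theorem, and compares the argument with its predecessors. The proofs are in Appendix~\ref{app:proofs}.

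\section{Related works}
\label{sec:related}

Losses of this type were used for self-supervised learning by \citet{haochen2021} and for canonical correlation analysis by \citet{chapman2023}, and in both cases were analyzed through the best low-rank approximation theorem \citep{schmidt1907,eckart1936,mirsky1960}. The operator versions known to us follow the same route. They include \citet[Theorem~3.1]{ryu2024}, \citet[Theorem~1]{kostic2024} and \citet[Theorem~A.1]{frohlich2025}, stated for compact operators, as well as \citet{meunier2025a} and \citet{ramos2026}, who assume a Hilbert-Schmidt operator. \citet{meunier2025b} point out that the loss is well defined for any bounded operator, and \citet[Theorem~C.5]{ryu2024} treat a class of non-compact self-adjoint operators.

The approximation theorem is commonly deduced from Weyl's inequalities \citep[see][]{stewart1993} or from von Neumann's trace inequality \citep[see][]{bandeira2026}. A proof for matrices by analysis of critical points is given by \citet{xu2025}. Closest to this note is the original argument of \citet{schmidt1907}, retold by \citet{stewart1993}. It orthonormalizes one family of factors, completes the square, and then establishes the estimate now known as the maximum principle of \citet{fan1949}.

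We borrow three ideas. Completing the square, as in \eqref{eq:square} below, is Schmidt's. Lemma~\ref{lem:count} is the dimension count behind the min-max principle \citep{fischer1905}, and its use to select a basis comes from the textbook proof that greedy best-fit subspaces are optimal \citep[Chapter~3]{blum2020}. Finally, optimizing one family of features while the other is held fixed is the principle of alternating conditional expectations \citep{breiman1985}, which \citet{ramos2026} apply to the unpenalized loss.

\section{Direct approach to the NCP loss}
\label{sec:operator}

Let $(X,Y)$ have joint law $\rho$ and marginals $\mu$ and $\nu$, let $L^2_\mu$ and $L^2_\nu$ be the associated real Hilbert spaces, and write $[d]=\{1,\dots,d\}$. The deflated conditional expectation operator $\D\colon L^2_\nu\to L^2_\mu$ and its adjoint are
\[
[\D g](x)=\EE[g(Y)\,\vert\,X=x]-\EE[g(Y)],\qquad
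[\D^* f](y)=\EE[f(X)\,\vert\,Y=y]-\EE[f(X)].
\]
Both return centered functions, and $\langle f,\D g\rangle=\langle \D^*f,g\rangle=\Cov[f(X),g(Y)]$. We write $f\otimes g$ for the function $f(x)g(y)$ and also for the operator $h\mapsto\langle g,h\rangle f$. If the conditional expectation operator is compact, then $\D$ has an SVD
\begin{equation}\label{eq:svd}
\D=\sum_{i\ge1}\sigma_i^\star\,u_i^\star\otimes v_i^\star,\qquad \sigma_1^\star\ge\sigma_2^\star\ge\dots\ge0,
\end{equation}
with orthonormal systems $(u_i^\star)$ and $(v_i^\star)$. A finite sum is padded with zero terms. Our first tool is the following lemma.

\begin{lemma}[Dimension count]\label{lem:count}
Every subspace of $L^2_\mu$ of finite dimension $j\ge1$ contains a unit vector $e$ with $\|\D^*e\|\le\sigma_j^\star$.
\end{lemma}

\noindent
{\bf Model and loss~~} A parameter $\theta\in\Theta$ specifies features $u_i^\theta\in L^2_\mu$, $v_i^\theta\in L^2_\nu$ and weights $\sigma_i^\theta\in(0,1]$, for $i\in[d]$. Let $u^\theta=(u_i^\theta(X))_{i\in[d]}$ and $v^\theta=(v_i^\theta(Y))_{i\in[d]}$, and let $\odot$ be the entrywise product. For $\gamma\ge0$, the loss of \citet{kostic2024} is $\mathcal L_\gamma=\mathcal L+\gamma\mathcal R$, where
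\begin{align*}
\mathcal L(\theta)&=\tr\Big(\Var[\sqrt{\sigma^\theta}\odot u^\theta]\,\Var[\sqrt{\sigma^\theta}\odot v^\theta]-2\Cov[\sqrt{\sigma^\theta}\odot u^\theta,\sqrt{\sigma^\theta}\odot v^\theta]\Big),\\
\mathcal R(\theta)&=\|\EE[u^\theta (u^{\theta})^\top]-I\|_F^2+\|\EE[v^\theta (v^{\theta})^\top]-I\|_F^2+2\|\EE[u^\theta]\|^2+2\|\EE[v^\theta]\|^2 .
\end{align*}
The penalty $\mathcal R$ is nonnegative, and it vanishes exactly when both families of features are centered and orthonormal. Neither term depends on the order of the $d$ triplets, so we label them such that $\sigma_1^\theta\ge\dots\ge\sigma_d^\theta$.

\medskip\noindent
{\bf Completing the square~~} For a finite sum of products $q=\sum_i f_i\otimes g_i$, with $f_i\in L^2_\mu$ and $g_i\in L^2_\nu$, put
\begin{equation}\label{eq:J}
J(q):=\EE_{\mu\times\nu}[q^2]-2\big(\EE_\rho[q]-\EE_{\mu\times\nu}[q]\big)
=\sum_{i,l}\langle f_i,f_l\rangle\langle g_i,g_l\rangle-2\sum_i\langle \D^*f_i,g_i\rangle .
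\end{equation}
The first expression shows that $J(q)$ does not depend on how $q$ is written as a sum. The second shows that it is unaffected by changing the factors on null sets. Writing out the trace in $\mathcal L$ gives
\[
\mathcal L(\theta)=J(q_\theta),\qquad q_\theta:=\sum_{i\in[d]}\sigma_i^\theta\,(u_i^\theta-\EE_\mu u_i^\theta)\otimes(v_i^\theta-\EE_\nu v_i^\theta).
\]
When the left factors are orthonormal, only the diagonal of the double sum in \eqref{eq:J} survives. This is our second tool: for orthonormal $e_1,\dots,e_k\in L^2_\mu$ and arbitrary $g_1,\dots,g_k\in L^2_\nu$,
\begin{equation}\label{eq:square}
J\Big(\sum_{j\in[k]}e_j\otimes g_j\Big)=\sum_{j\in[k]}\Big(\|g_j-\D^*e_j\|^2-\|\D^*e_j\|^2\Big).
\end{equation}

Parts (i) and (iii) of the next statement form Theorem~1 of \citet{kostic2024}, with the unitary transform of singular spaces written out. Part (ii) is obtained along the way and needs no spectral gap.

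\begin{theorem}\label{thm:main}
Assume that the conditional expectation operator is compact, with $\D$ as in \eqref{eq:svd}, and let $\theta\in\Theta$.
\begin{itemize}
\item[(i)] For every $\gamma\ge0$, we have $\mathcal L_\gamma(\theta)\ge-\sum_{i\in[d]}\sigma_i^{\star2}$.
\item[(ii)] If $\gamma>0$, equality holds if and only if $(u_i^\theta)_{i\in[d]}$ and $(v_i^\theta)_{i\in[d]}$ are orthonormal and
\begin{equation}\label{eq:triplets}
\sigma_i^\theta=\sigma_i^\star,\qquad \D^*u_i^\theta=\sigma_i^\theta v_i^\theta,\qquad \D v_i^\theta=\sigma_i^\theta u_i^\theta,\qquad i\in[d].
\end{equation}
\item[(iii)] If $\gamma>0$ and $\sigma_d^\star>\sigma_{d+1}^\star$, equality holds if and only if there is an orthogonal matrix $O\in\R^{d\times d}$, with $O_{ij}=0$ whenever $\sigma_i^\star\ne\sigma_j^\star$, such that $\rho$-almost everywhere
\begin{equation}\label{eq:rotation}
\sigma_i^\theta=\sigma_i^\star,\qquad u_i^\theta=\sum_{j\in[d]}O_{ij}u_j^\star,\qquad v_i^\theta=\sum_{j\in[d]}O_{ij}v_j^\star,\qquad i\in[d].
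\end{equation}
\end{itemize}
\end{theorem}

Appendix~\ref{app:thm} derives the theorem from Lemma~\ref{lem:count} and \eqref{eq:square}.

\begin{remark}\label{rem:noncompact}
The proofs of (i) and (ii) use compactness only through Lemma~\ref{lem:count}. For an arbitrary joint law, define $\sigma_j^\star:=\sup_{\dim M=j}\,\min_{e\in M,\,\|e\|=1}\|\D^*e\|$, where $M$ ranges over subspaces of $L^2_\mu$ and an empty supremum is $0$. The lemma then holds by definition. Hence (i) and (ii) are valid for every pair $(X,Y)$, although the bound need not be attained.
\end{remark}

\noindent
{\bf Comparison to previous proofs~~} The theorem covers operators of infinite Hilbert-Schmidt norm, and these occur even when $\rho$ has a density. For example, take $X$ uniform on $\R/\mathbb Z$ and $Y=X+Z$, where $Z$ is independent of $X$ with density $h(z)=1/(2\sqrt z)$ on $(0,1)$. The singular values of $\D$ are the moduli $|\widehat h(n)|$, $n\neq0$, of the Fourier coefficients. They tend to zero but are not square summable.

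To handle such operators, \citet[Appendix~B.3]{kostic2024} replace $\D$ by its rank-$r$ truncation, apply the Eckart-Young-Mirsky theorem to it, bound the change in the loss by a trace estimate, and let $r\to\infty$. For the equality case they appeal to uniqueness of the best low-rank approximation and then to uniqueness of the SVD. Identity \eqref{eq:square} involves $\D^*$ on at most $d$ vectors, so in our proof there is nothing to truncate.

The shortest self-contained alternative we know is to adapt Schmidt's argument to $J$. It uses \eqref{eq:square} in an arbitrary orthonormal basis, and three tasks then remain. One must maximize the series $\sum_i\sigma_i^{\star2}w_i$ over weights $w_i=\sum_j\langle e_j,u_i^\star\rangle^2$, follow the case of equality through that estimate to identify $q_\theta$, and compare two SVDs of $q_\theta$ to identify the features. Our choice of basis removes the first task, since the bound holds term by term. The other two are avoided because we never ask when the individual estimates are tight. Once the bound is known, \eqref{eq:square} gives the singular value equations for the learned features directly.

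\section{Conclusion}

We derived the optimal value and the minimizers of the NCP loss from one identity and one dimension count. The proof also shows what each hypothesis is for. The penalty makes the identity applicable to the learned features, compactness guarantees that leading singular functions exist, and the gap ensures that no singular space is cut at index $d$. Our results concern the population loss, and we have not revisited the finite-sample guarantees for NCP.

\appendix
\section*{Supplemental material}

\section{Proofs of the results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
The $j-1$ linear conditions $e\perp u_1^\star,\dots,u_{j-1}^\star$ have a solution of norm one in any space of dimension $j$. For this $e$, \eqref{eq:svd} and Bessel's inequality give $\|\D^*e\|^2=\sum_{i\ge j}\sigma_i^{\star2}\langle e,u_i^\star\rangle^2\le\sigma_j^{\star2}$.
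\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
Write $(s_i,u_i,v_i)$ for $(\sigma_i^\theta,u_i^\theta,v_i^\theta)$, so that $s_1\ge\dots\ge s_d>0$.

\medskip\noindent
(i) Let $q$ be any sum of $d$ products, let $M$ be the span of its left factors, and let $k=\dim M\le d$. For $j=k,k-1,\dots,1$, in this order, let $e_j$ be a vector given by Lemma~\ref{lem:count} in the $j$-dimensional space $M\cap\{e_{j+1},\dots,e_k\}^\perp$. These vectors form an orthonormal basis of $M$. Expanding the left factors in this basis puts $q$ in the form $\sum_{j\in[k]}e_j\otimes g_j$, so \eqref{eq:square} gives
\begin{equation}\label{eq:bound}
J(q)\ \ge\ -\sum_{j\in[k]}\|\D^*e_j\|^2\ \ge\ -\sum_{j\in[d]}\sigma_j^{\star2}.
\end{equation}
Since $\mathcal L_\gamma(\theta)=J(q_\theta)+\gamma\mathcal R(\theta)\ge J(q_\theta)$, this proves (i).

\medskip\noindent
(ii) Suppose that equality holds and $\gamma>0$. By \eqref{eq:bound}, $\mathcal R(\theta)=0$ and $q_\theta$ minimizes $J$ among all sums of $d$ products. In particular, the features are centered and orthonormal, and $q_\theta=\sum_{i\in[d]}u_i\otimes s_iv_i$. Take $e_i=u_i$ in \eqref{eq:square}. The only minimizing choice of the right factors is $g_i=\D^*u_i$, hence
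\[
\D^*u_i=s_iv_i\quad\text{for all }i\in[d],\qquad\text{and}\qquad \sum_{i\in[d]}s_i^2=-J(q_\theta)=\sum_{i\in[d]}\sigma_i^{\star2}.
\]
Exchanging $X$ and $Y$ preserves $J$ and swaps $\D$ with $\D^*$, so also $\D v_i=s_iu_i$. Next, for $j\in[d]$, every unit vector $e=\sum_{i\in[j]}c_iu_i$ satisfies $\|\D^*e\|^2=\sum_{i\in[j]}c_i^2s_i^2\ge s_j^2$, so Lemma~\ref{lem:count} gives $s_j\le\sigma_j^\star$. As the sums of squares agree, $s_j=\sigma_j^\star$ for all $j\in[d]$. This is \eqref{eq:triplets}.

Conversely, orthonormal features that satisfy \eqref{eq:triplets} lie in the ranges of $\D$ and $\D^*$, so they are centered. Thus $\mathcal R(\theta)=0$, and \eqref{eq:square} gives $J(q_\theta)=-\sum_{i\in[d]}\sigma_i^{\star2}$.

\medskip\noindent
(iii) It remains to restate (ii) in coordinates. Assume the conditions in (ii). Then $u_i$ is an eigenfunction of $\D\D^*=\sum_j\sigma_j^{\star2}\,u_j^\star\otimes u_j^\star$ with eigenvalue $\sigma_i^{\star2}>0$. Hence $u_i=\sum_jO_{ij}u_j^\star$, where only indices with $\sigma_j^\star=\sigma_i^\star$ occur. By the gap, these indices all lie in $[d]$. The $d\times d$ matrix $O$ is orthogonal because the $u_i$ are orthonormal, and $v_i=\D^*u_i/\sigma_i^\star=\sum_jO_{ij}v_j^\star$. This is \eqref{eq:rotation}, since equality in $L^2_\mu$ or $L^2_\nu$ is equality $\rho$-almost everywhere. Conversely, features of the form \eqref{eq:rotation} are orthonormal and satisfy \eqref{eq:triplets} by linearity.
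\end{proof}

\end{document}
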